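\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\te}{\mathrm{e}}
\newcommand{\ti}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Sp}{\mathrm{Sp}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}

\begin{document}
\title{The smallest possible fluctuations\\ of the scattering intensity}
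\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under mixing or entropy assumptions, the scattering intensity of a large
point pattern behaves like the structure factor times an exponential
variable. We determine what remains true for an arbitrary stationary point
process in $\R^d$ with finite second moments. At typical wave vectors of
the diffuse spectrum, the possible limit laws of the empirical Fourier
transform are, up to closure, exactly those of the white noises that are
invariant under translations and modulations. We deduce that the
scattering intensity is inconsistent at almost every such wave vector. For
a convex window, it can be consistent along a subsequence of system sizes
if and only if the window tiles space by translations. For a smooth taper,
we identify the least possible relative mean square error with the
solution of a variational problem of Abrikosov type. For the Gaussian
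taper, this error lies between $0.1593$ and $0.1596$ if $d=1$, and it tends
to the exponential value $1$ as $d\to\infty$. We find it exactly for $d=4$
and $d=12$. There it is attained by ergodic hyperuniform processes whose
scattering is governed by the $E_8$ lattice and the Leech lattice.
\end{abstract}

\section{Introduction}\label{intro}

The structure factor $S$ of a point process is commonly estimated by the
\emph{scattering intensity} $\cS_L$, the squared modulus of the Fourier
transform of a sample of linear size $L$; see \cite{Torquato18,HGBL23}.
Inference from a single sample depends on how $\cS_L$ fluctuates around
$S$. The standard answer is the \emph{Rayleigh law}: the ratios
$\cS_L(k)/S(k)$ at distinct wave vectors are asymptotically independent and
exponentially distributed. In particular, the relative error of $\cS_L$
does not decrease with the system size.

Klatt, Last and Henze \cite{KLH} base their test for hyperuniformity on
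this law. Extending \cite{Brillinger72}, they prove it for Brillinger
mixing processes, and they ask how far it extends. Yang and Guan
\cite{YangGuan} obtain it under strong mixing. The most general result
that we know of is due to Bj\"orklund \cite{Bj26a}, who proves it at almost
every wave vector for essentially free processes with completely positive
entropy, and who uses it for testing in \cite{Bj26b}. Its precursors in
discrete time are \cite{PeligradWu10,CohenConze13}. Bj\"orklund also shows
that a bounded continuous spectral density alone does not imply the
underlying central limit theorem.

These results give sufficient conditions for one particular limit. They do
not say which other limits occur, or how far the fluctuations can be
reduced. The question is natural for hyperuniform patterns, which are
defined by suppressed fluctuations and are often highly constrained. Could
such a pattern be \emph{self-averaging}, in the sense that its scattering
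intensity converges to a positive structure factor? If not, how close can
it come?

We study these questions assuming only stationarity and finite second
moments. Section \ref{s2} fixes the notation. In Section \ref{slimit} we
show that every limit of the normalized Fourier transform is a white noise,
in general not Gaussian, whose law is invariant under translations and
modulations. Conversely, a dense set of these laws is produced by ergodic
hyperuniform processes with a hard core (Corollary \ref{cclass}).

Section \ref{sself} shows that no stationary point process is
self-averaging on a set of wave vectors of positive volume (Theorem
\ref{tnever}). Along subsequences, the answer depends on the shape of the
window (Theorem \ref{ttile}). Self-averaging does occur for a cube, the
window used in \cite{KLH}. It cannot occur for a ball in dimension
$d\ge2$, or for a smooth taper.

In Section \ref{smse} we determine the infimum, over all stationary point
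processes, of the lower limit of the relative mean square error of $\cS_L$
(Theorem \ref{tvar}). The Rayleigh law corresponds to the value $1$. For
the Gaussian taper the infimum exceeds $d/(d+6)$, and Theorem \ref{tgauss}
gives the following values.
\begin{center}
\begin{tabular}{l|ccccc}
\hline
$d$ & 1 & 2 & 3 & 4 & 12\\
\hline
lower bound & 0.1593 & 0.267 & 0.351 & $0.45576\ldots$ & $0.79965\ldots$\\
upper bound & 0.1596 & 0.286 & 0.417 & $0.45576\ldots$ & $0.79965\ldots$\\
lattice in $\R^{2d}$ & hexagonal & $D_4$ & $A_6^{(2)}$ & $E_8$ & Leech\\
\hline
\end{tabular}
\end{center}
Lattices in twice the dimension appear for the following reason. The
scattering intensity depends on the position of the window and on the wave
vector, so in the limit it is a stationary random field on $\R^{2d}$. Once
the effect of the taper is removed, the spectral measure of this field
equals its own Fourier transform. This is the property of a self-dual
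lattice on which linear programming bounds for the energy rest.

Several ingredients come from other areas. The self-duality is a stationary
version of a classical property of the radar ambiguity function, which
Price and Hofstetter \cite{PriceHofstetter65} already combined with
positivity. It is also known in the quantum Hall effect \cite{Haldane11}.
The linear programming method is that of \cite{CohnElkies03,CohnKumar07},
and the sharp auxiliary functions in dimensions $8$ and $24$ are taken from
\cite{CKMRV22}. The method was applied to Gaussian energies in high
dimensions in \cite{CohnCourcy18}, and to quantum codes in phase space in
\cite{Burchards25}. Quadratic phases are a traditional source of
polynomials with nearly constant modulus \cite{Kahane80}, and our examples
use the description of theta sums by homogeneous flows, as in
\cite{Marklof99}. To our knowledge, neither the classification of limit
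laws nor the universal bounds for the scattering intensity have appeared
before. The two proofs that concern the construction of examples are given
in the appendices.

\section{Preliminaries}\label{s2}

We write $\te(t):=\exp(2\pi\ti t)$ and
$\hat f(k):=\int f(x)\te(-\langle k,x\rangle)\,\D x$. Our wave vectors thus
differ from those in \cite{KLH} by a factor $2\pi$. Lebesgue measure is
$\lambda_d$, the inner product of $L^2=L^2(\R^d)$ is
$(f_1,f_2):=\int f_1\bar f_2$, and $\sS$ is the Schwartz space. Let $\cT$
be the space of measurable $f\colon\R^d\to\C$ such that
$(1+\|x\|)^pf(x)$ is bounded for every $p$. A \emph{taper} is a function
$h\in\cT$ with $\|h\|_2=1$. We call it \emph{smooth} if $h\in\sS$.

Throughout, $\eta$ is a stationary point process with intensity $\gamma>0$
whose counts in bounded sets have finite second moments. Put
$\eta(f):=\sum_{x\in\eta}f(x)$. There is a symmetric measure $\sigma$ with
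\begin{align}\label{espec}
\BE|\eta(f)|^2=\gamma\int|\hat f|^2\,\D\sigma,\quad f\in\cT,
\end{align}
and $\sup_y\sigma(B+y)<\infty$ for bounded $B$; see \cite[Chapter 8]{DVJ}.
The \emph{structure factor} $S$ is the density of the absolutely continuous
part of $\sigma$. The singular part, which may contain Bragg peaks, is
arbitrary. A bounded Borel set $B$ is called \emph{diffuse} if
$\lambda_d(B)>0$ and $S>0$ on $B$.

With $D_Lf:=L^{-d/2}f(\cdot/L)$, the empirical Fourier transform and the
scattering intensity for the taper $h$ are
\begin{align*}
T_L(f,k):=\gamma^{-1/2}\sum_{x\in\eta}D_Lf(x)\,\te(-\langle k,x\rangle),
\qquad \cS_L(k):=|T_L(h,k)|^2.
\end{align*}
In \cite{KLH}, $h$ is the indicator function of the unit cube, and
$\gamma L^d$ is replaced by the observed number of points. For ergodic
$\eta$ this replacement does not affect limit laws. The \emph{relative mean
square error} on a diffuse set $B$ is
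\begin{align*}
R_L(h,B):=\frac1{\lambda_d(B)}\int_B
\BE\Big(\frac{\cS_L(k)}{S(k)}-1\Big)^2\,\D k\in[0,\infty].
\end{align*}

We need some facts about the phase space $\R^{2d}$, for which we refer to
\cite[Chapters 1 and 4]{Folland89}. For $z=(x,q)$ and $z'=(x',q')$ let
\begin{align*}
\rho(z)f(y):=\te(\langle q,y-x/2\rangle)f(y-x),\qquad
[z,z']:=\langle q,x'\rangle-\langle q',x\rangle .
\end{align*}
The unitary operators $\rho(z)$ act irreducibly on $L^2$ and satisfy
$\rho(z)\rho(z')=\te([z,z']/2)\rho(z+z')$. The \emph{ambiguity function} is
$A_{f_1,f_2}(w):=(\rho(w)f_1,f_2)$. The map
$f_1\otimes\bar f_2\mapsto A_{f_1,f_2}$ extends to an automorphism of
$\sS(\R^{2d})$, and
\begin{align}\label{eamb}
A_{\rho(z)f_1,\rho(z)f_2}(w)=\te([w,z])A_{f_1,f_2}(w).
\end{align}
For a smooth taper $h$ and $f\in\sS$ we have the reproducing formula
\begin{align}\label{erep}
f=\int(f,\rho(z)h)\,\rho(z)h\,\D z.
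\end{align}
The \emph{Gaussian taper} $h_0(x):=2^{d/4}\exp(-\pi\|x\|^2)$ satisfies
\begin{align*}
|A_{h_0,h_0}(w)|^2=G(w):=\exp(-\pi\|w\|^2).
\end{align*}

Let $\Sp$ be the group of linear maps of $\R^{2d}$ that preserve
$[\cdot,\cdot]$. For $g\in\Sp$ there is a unitary operator $V_g$, unique up
to a phase, with $V_g\rho(z)=\rho(gz)V_g$. Locally in $g$, the phases can be
chosen so that $(g,f)\mapsto V_gf$ is continuous from $\Sp\times\sS$ to
$\sS$. All normalized linear changes of variables are of this form. In
particular, $D_L$ belongs to $d_L(x,q):=(Lx,q/L)$. For a real symmetric
matrix $Q$, multiplication by $\te(\langle y,Qy\rangle/2)$ is denoted by
$C_Q$ and belongs to $n_Q(x,q):=(x,q+Qx)$. A lattice $g\Z^{2d}$ with
$g\in\Sp$ is called \emph{symplectic}.

\section{Limit laws of the scattering intensity}\label{slimit}

Borrowing a word from optics, we define a \emph{speckle} to be a linear map
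$\xi$ from $L^2$ to complex random variables such that
$\BE|\xi(f)|^2\le\|f\|_2^2$ and
\begin{align}\label{einv}
\xi(c\rho(z)f)\overset{d}{=}\xi(f),\quad f\in L^2,\ z\in\R^{2d},\ |c|=1.
\end{align}
By linearity and the Cram\'er--Wold device, \eqref{einv} also holds for
joint distributions. By Schur's lemma,
\begin{align}\label{emass}
\BE\,\xi(f_1)\overline{\xi(f_2)}=m\,(f_1,f_2)
\end{align}
for some $m\in[0,1]$, the \emph{mass} of $\xi$. We identify speckles with
the same law, and we say that $\xi_n\to\xi$ if $\xi_n(f)\to\xi(f)$ in
distribution for every $f\in L^2$. It suffices to check this on a countable
dense set, so this convergence is metrizable.

\begin{example}\label{exgauss}\rm
Complex Gaussian white noise is a speckle of mass one. If $h$ is the
indicator function of the unit cube, the functions
$\te(\langle n,\cdot\rangle)h$, $n\in\Z^d$, are orthonormal. The squared
moduli of the noise at these functions are independent standard
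exponentials. This is the model used in \cite{KLH}.
\end{example}

\begin{example}\label{excomb}\rm
Let $a=(a_j)_{j\in\Z^d}$ be a stationary complex random field with
$\BE|a_0|^2\le1$. Let $U$, $\Theta$ and $\Phi$ be uniform on $[0,1)^d$,
$[-\frac12,\frac12)^d$ and $[0,1)$, with all four objects independent. Then
\begin{align}\label{ecomb}
\zeta_a(f):=\sum_{j\in\Z^d}a_j\,\te(\langle\Theta,j\rangle+\Phi)f(j+U),
\quad f\in\cT,
\end{align}
extends to a speckle of mass $\BE|a_0|^2$. Suppose that $a$ is a uniformly
chosen shift of a deterministic sequence that is periodic modulo $N\Z^d$
for some $N$, and that $\BE|a_0|^2=1$. For $g\in\Sp$ we then call
$\zeta_a\circ V_g$ a \emph{periodic speckle}. We write $\zeta_1$ if
$a\equiv1$.
\end{example}

Given $\eta$ and a diffuse set $B$, let $\kappa$ be uniform on $B$ and let
$\Phi_0$ be uniform on $[0,1)$, independently of each other and of $\eta$.
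Define
\begin{align*}
\xi_L(f):=\te(\Phi_0)\,\frac{T_L(f,\kappa)}{\sqrt{S(\kappa)}},\quad f\in\cT.
\end{align*}
Then $|\xi_L(h)|^2=\cS_L(\kappa)/S(\kappa)$. Modulations of $h$ give the
intensities at neighboring wave vectors, and dilations give those at
comparable system sizes.

\begin{theorem}\label{tlimit}
Every sequence $L\to\infty$ has a subsequence along which
$\xi_L(f)\to\xi(f)$ in distribution for all $f\in\cT$, where $\xi$ is a
speckle. If $R_L(h,B)$ is bounded along this subsequence for a taper $h$,
then $\xi$ has mass one, and along the subsequence
\begin{align}\label{efatou}
\liminf R_L(h,B)\ge\BE|\xi(h)|^4-1.
\end{align}
Moreover, the space of speckles is compact.
\end{theorem}

\begin{proof}
For $\varphi\in L^1$ put $\varphi_L:=L^d\varphi(L\,\cdot)$. If $\varphi$ is
continuous with compact support, the differentiation theorem for measures
gives $\varphi_L*\sigma\to S\int\varphi$ almost everywhere. For every
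$\varphi\in L^1$,
\begin{align*}
\int_B|\varphi_L*\sigma|\,\D k\le\|\varphi\|_1\sup_y\sigma(B+y),
\end{align*}
so the convergence holds in measure on $B$ for all such $\varphi$. By
\eqref{espec} we have $\BE|T_L(f,k)|^2=\varphi_L*\sigma(k)$ with
$\varphi=|\hat f|^2$. Hence
\begin{align}\label{econd}
\BE\big[|\xi_L(f)|^2\mid\kappa\big]\to\|f\|_2^2\quad\text{in probability}.
\end{align}
Jensen's inequality and bounded convergence now yield
\begin{align}\label{etight}
\limsup_{L\to\infty}\BE\min\{|\xi_L(f)|^2,M\}\le\|f\|_2^2,\quad M>0.
\end{align}

Choose a countable $\Q[\ti]$-linear subspace of $\cT$ that is dense in
$L^2$. By \eqref{etight} and a diagonal argument, the restriction of
$\xi_L$ to this subspace converges in distribution along a subsequence. The
limit $\xi$ is linear and satisfies $\BE|\xi(f)|^2\le\|f\|_2^2$, so it
extends to $L^2$. Applying \eqref{etight} to differences shows that
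$\xi_L(f)\to\xi(f)$ in distribution for every $f\in\cT$. The same argument
applies to a sequence of speckles and proves compactness.

It remains to check \eqref{einv}. Translating $f$ by $x$ amounts to
translating $\eta$ by $-Lx$ and multiplying by a phase that depends only on
$\kappa$. This does not change the law of $\xi_L(f)$. Multiplying $f$ by
$\te(\langle q,\cdot\rangle)$ replaces $T_L(f,\kappa)$ by
$T_L(f,\kappa-q/L)$. The law of $\kappa-q/L$ tends to that of $\kappa$ in
total variation, and $S(\kappa-q/L)/S(\kappa)\to1$ in probability, since
translation is continuous in $L^1_{\rm loc}$. Thus $\xi$ is a speckle.

Finally, $R_L(h,B)=\BE(|\xi_L(h)|^2-1)^2$. If this is bounded, then
$|\xi_L(h)|^2$ is uniformly integrable, so $\BE|\xi_L(h)|^2\to m$. By
\eqref{econd} and Fatou's lemma, $m\ge1$. A second application of Fatou's
lemma gives \eqref{efatou}.
\end{proof}

We call $\xi$ in Theorem \ref{tlimit} a \emph{limit speckle} of $(\eta,B)$.
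The next two results provide a converse. They are proved in Subsections
\ref{app1} and \ref{app2}.

\begin{theorem}\label{treal}
Let $a$ be periodic as in Example \ref{excomb}. There is an ergodic
hyperuniform point process $\eta$ of unit intensity, with distances at
least $1/2$ between its points, and a diffuse ball $B$, such that
$\zeta_a\circ V_g$ is a limit speckle of $(\eta,B)$ for every $g\in\Sp$.
The corresponding sequence of system sizes can be chosen so that
$R_L(h,B)\to\BE|\zeta_a(V_gh)|^4-1$ for every smooth taper $h$.
\end{theorem}

\begin{proposition}\label{pdense}
Every speckle $\xi$ is a limit of periodic speckles $\xi_n$. If $\xi$ has
mass one and $\BE|\xi(h)|^4<\infty$ for a smooth taper $h$, one can also
achieve $\BE|\xi_n(h)|^4\to\BE|\xi(h)|^4$.
\end{proposition}

Together, these results give the classification.

\begin{corollary}\label{cclass}
The closure of the set of all subsequential limits of $\xi_L$, taken over
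all $\eta$ and $B$, is the space of all speckles. This remains true if only
ergodic hyperuniform processes with a hard core are admitted.
\end{corollary}

\section{Self-averaging and the shape of the window}\label{sself}

A bounded Borel set $W$ of positive volume is a \emph{tile} if some
countable family of translates of $W$ covers almost every point of $\R^d$
exactly once. We call $h$ a \emph{tiling taper} if
$|h|=\lambda_d(W)^{-1/2}\I_W$ almost everywhere for a tile $W$. By Theorem
\ref{tlimit}, self-averaging leads to a speckle with $|\xi(h)|=1$. Such
speckles are very rigid.

\begin{lemma}\label{lflat}
Let $h$ be a taper and let $\xi$ be a speckle with $|\xi(h)|=1$ almost
surely. Then $h\notin\sS$. If $W:=\{h\ne0\}$ is bounded, then $h$ is a
tiling taper, and for every Borel subset $E$ of a translate of $W$,
\begin{align}\label{equant}
|\xi(\I_E)|^2\in\{0,\lambda_d(W)\}\quad\text{almost surely}.
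\end{align}
\end{lemma}

\begin{proof}
The mass is one, and $|\xi(\rho(z)h)|=1$ almost surely for each $z$. If
$h\in\sS$, we argue as in Battle's proof of the Balian--Low theorem
\cite{Battle88}. Differentiation at $z=0$ shows that $\xi(\partial_1h)$ and
$\xi(\ti y_1h)$ are both real multiples of $\ti\xi(h)$, where $y_1$ is the
first coordinate function. By \eqref{emass}, $(\partial_1h,\ti y_1h)$ is
then real. But integration by parts shows that its imaginary part is $1/2$.

Now let $W$ be bounded. There is an $r$ with
$\BE|\xi(y^\alpha h)|\le r^{|\alpha|}$ for all multi-indices $\alpha$.
Hence $\sum_\alpha(2r)^{-|\alpha|}|\xi(y^\alpha h)|<\infty$ almost surely,
and
\begin{align*}
F(q):=\sum_\alpha\frac{(2\pi\ti q)^\alpha}{\alpha!}\,\xi(y^\alpha h),
\quad q\in\C^d,
\end{align*}
is an entire function of exponential type. For each real $q$ we have
$F(q)=\xi(\te(\langle q,\cdot\rangle)h)$ almost surely. Therefore, almost
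surely, $|F|=1$ on $\R^d$, and so $F(q)\overline{F(\bar q)}=1$ on $\C^d$.
An entire function of exponential type without zeros is the exponential of
an affine function. Thus $F(q)=C\te(\langle q,P\rangle)$ with random
$P\in\R^d$ and $|C|=1$. By \eqref{emass},
\begin{align*}
\BE\,\te(\langle q,P\rangle)=\BE F(q)\overline{F(0)}
=\int\te(\langle q,y\rangle)|h(y)|^2\,\D y,
\end{align*}
so $P$ has density $|h|^2$. The identity $\xi(\varphi h)=C\varphi(P)$ holds
for trigonometric polynomials $\varphi$, and by isometry for all
$\varphi\in L^2(|h|^2\D y)$. Applying this to each translate of $h$, we
obtain random variables $C_x$ and $P_x$ with $|C_x|=1$ and
\begin{align}\label{eatom}
\xi(f)=\frac{C_x}{h(P_x-x)}\,f(P_x),\quad f\in L^2(W+x).
\end{align}
The law of $P_x$ is equivalent to Lebesgue measure on $W+x$.

Fix $x,y\in\R^d$. We compare the two versions of \eqref{eatom} on the
indicator functions of the intersections of $(W+x)\cap(W+y)$ with rational
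boxes. This shows that, almost surely,
\begin{align}\label{econs}
P_x\in W+y\quad\Longrightarrow\quad
P_x=P_y\ \text{ and }\ |h(P_x-x)|=|h(P_x-y)|.
\end{align}
Taking $x=0$ and using Fubini's theorem, we see that $|h|$ is almost
everywhere constant on $W$. Now \eqref{equant} follows from \eqref{eatom}.

Let $\Lambda:=\{P_x:x\in\Q^d\}$. The set $W+\Q^d$ has full measure, so it
contains $P_y$ almost surely. By \eqref{econs}, used in both directions,
$\Lambda\cap(W+y)=\{P_y\}$ almost surely for each $y$. By Fubini's theorem,
some realization of $\Lambda$ satisfies
\begin{align}\label{etiling}
\operatorname{card}(\Lambda\cap(W+y))=1\quad\text{for almost every }y.
\end{align}
This says that the sets $W-p$, $p\in\Lambda$, tile $\R^d$.
\end{proof}

\begin{theorem}\label{tnever}
Let the taper $h$ be smooth or have bounded support. For every $\eta$ and
almost every $k$ with $S(k)>0$, the scattering intensity $\cS_L(k)$ does
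not converge in probability to $S(k)$, even if $L$ runs only through the
integers.
\end{theorem}

\begin{proof}
Otherwise the convergence holds on a diffuse set $B$, so that
$|\xi_L(h)|\to1$ in probability. Since $\xi_{2L}(h)=\xi_L(D_2h)$, there is
a limit speckle with $|\xi(h)|=|\xi(D_2h)|=1$. By Lemma \ref{lflat}, $h$ is
not smooth, so $W=\{h\ne0\}$ is bounded. Choose $x$ such that
$E:=(W+x)\cap2W$ has positive volume. Applying \eqref{equant} to $h$ and to
$D_2h$ gives
\begin{align*}
|\xi(\I_E)|^2\in\{0,\lambda_d(W)\}\cap\{0,2^d\lambda_d(W)\}=\{0\}.
\end{align*}
This contradicts $\BE|\xi(\I_E)|^2=\lambda_d(E)$.
\end{proof}

\begin{theorem}\label{ttile}
A taper $h$ with bounded support is a tiling taper if and only if, for
every $\varepsilon>0$, there are $\eta$ and $B$ with
\begin{align}\label{ealmost}
\liminf_{L\to\infty}\BP\big(|\cS_L(\kappa)/S(\kappa)-1|>\varepsilon\big)
\le\varepsilon.
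\end{align}
If $h$ is the normalized indicator function of a convex body $W$, then $W$
is a tile if and only if there are $\eta$ and $B$ such that
$\cS_L(\kappa)/S(\kappa)\to1$ in probability along a sequence
$L\to\infty$. In both statements $\eta$ can be taken ergodic and
hyperuniform.
\end{theorem}

\begin{proof}
Suppose that \eqref{ealmost} can be achieved for every $\varepsilon$. By
Theorem \ref{tlimit} there are speckles with
$\BP(||\xi_\varepsilon(h)|^2-1|>\varepsilon)\le\varepsilon$. By compactness
there is one with $|\xi(h)|=1$, and Lemma \ref{lflat} shows that $h$ is a
tiling taper. This proves the necessity of tiling in both statements.

Conversely, let $h$ be a tiling taper with tile $W$. The sets $\Lambda$
satisfying \eqref{etiling} are uniformly separated, because
$\lambda_d(W\cap(W+x))>0$ for small $x$. They form a non-empty, translation
invariant and vaguely compact family, which therefore carries a stationary
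point process $\Lambda$. Its intensity is $1/\lambda_d(W)$. With
independent uniform phases $\Phi_p$, the formula
\begin{align*}
\xi(f):=\lambda_d(W)^{1/2}\sum_{p\in\Lambda}\te(\Phi_p)f(p)
\end{align*}
defines a speckle with $|\xi(h)|=1$. Corollary \ref{cclass} now gives
\eqref{ealmost}.

By the theorem of Venkov and McMullen \cite{McMullen80}, a convex body that
tiles by translations also tiles by a lattice $M\Z^d$. Take
$V_gf=|\det M|^{1/2}f(M\,\cdot)$. Almost surely exactly one term of the sum
defining $\zeta_1(V_gh)$ is non-zero, and it has modulus one. Theorem
\ref{treal} completes the proof.
\end{proof}

Multiplying the speckle in this proof by an independent random factor shows
that, for a cubic window, every distribution on $[0,\infty)$ with mean at
most one is in the closure of the limit laws of $\cS_L(\kappa)/S(\kappa)$.
So a single cubic window obeys no other closed universal constraint. Two
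windows do, and the constraint can be made explicit.

\begin{proposition}\label{pbox}
Let $h$ and $h'$ be the normalized indicator functions of
$[-\frac12,\frac12]^d$ and of $[-1,1]\times[-\frac12,\frac12]^{d-1}$. For
every $\eta$ and every diffuse $B$,
\begin{align*}
\liminf_{L\to\infty}\max\{R_L(h,B),R_L(h',B)\}\ge1/7.
\end{align*}
For $d=1$ the two errors are those of the same estimator at sizes $L$ and
$2L$.
\end{proposition}

\begin{proof}
Suppose that the lower limit is $s^2<1$. Theorem \ref{tlimit} gives a
speckle of mass one for which $|\xi(h)|^2$ and $|\xi(h')|^2$ have variance
at most $s^2$. Let $f_\pm$ be the indicator functions of the two halves
$\{\pm y_1>0\}$ of the larger box, and put $X_\pm:=\xi(f_\pm)$.

We first show that $\BE(X_+\bar X_-)^2=0$. For $q=r+\ti t$ with $t\ge0$ let
$Y_+(q):=\xi(\te(qy_1)f_+)$ and
$Y_-(q):=\overline{\xi(\te(\bar qy_1)f_-)}$. In both cases the multiplier
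is $\te(ry_1)\exp(-2\pi t|y_1|)$, which is an average of real modulations
with respect to a Cauchy law. By \eqref{einv} and Jensen's inequality, the
variables $|Y_\pm(q)|^4$ are uniformly integrable. As functions with values
in $L^2(\BP)$, the $Y_\pm$ are holomorphic for $t>0$, continuous up to
$t=0$, and tend to zero as $t\to\infty$. The same therefore holds in
$L^4(\BP)$. The holomorphic function $\BE(Y_+(q)Y_-(q))^2$ does not depend
on $r$, by \eqref{einv}. It is thus constant, and the constant is zero.

Let $c\le s^2$ be the covariance of $|X_+|^2$ and $|X_-|^2$. We have shown
that $\BE(\Re X_+\bar X_-)^2=(1+c)/2$. Since
\begin{align*}
\Re X_+\bar X_-=\big(|\xi(h')|^2-1\big)
-\tfrac12\big(|X_+|^2+|X_-|^2-2\big),
\end{align*}
the triangle inequality gives $\sqrt{(1+c)/2}-\sqrt{(s^2+c)/2}\le s$. The
left-hand side decreases in $c$, so the inequality also holds with $c=s^2$.
It then reads $1+s^2\le8s^2$.
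\end{proof}

\section{The minimal mean square error}\label{smse}

For a taper $h$ define
\begin{align*}
\beta(h):=\inf\{\BE|\xi(h)|^4:\xi\text{ is a speckle of mass one}\}.
\end{align*}
By Jensen's inequality and Example \ref{exgauss}, $1\le\beta(h)\le2$. The
infimum is attained, by compactness and because a bound on fourth moments
prevents a loss of mass.

\begin{theorem}\label{tvar}
For every taper $h$, every $\eta$ and every diffuse $B$,
\begin{align}\label{elower}
\liminf_{L\to\infty}R_L(h,B)\ge\beta(h)-1.
\end{align}
The right-hand side is positive if $h$ is smooth, or if $h$ has bounded
support and is not a tiling taper. For smooth $h$ the bound is sharp:
\begin{align*}
\inf_{\eta,B}\ \liminf_{L\to\infty}R_L(h,B)=\beta(h)-1,
\end{align*}
also when the infimum is restricted to ergodic hyperuniform processes with
a hard core.
\end{theorem}

\begin{proof}
Inequality \eqref{elower} follows from \eqref{efatou}. If $\beta(h)=1$, a
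minimizer satisfies $|\xi(h)|=1$, and Lemma \ref{lflat} applies. For
sharpness, apply Proposition \ref{pdense} to a minimizer and then use
Theorem \ref{treal}.
\end{proof}

Since $B$ is arbitrary, \eqref{elower} also implies that
$\limsup_L\BE(\cS_L(k)/S(k)-1)^2\ge\beta(h)-1$ for almost every $k$ with
$S(k)>0$.

We now evaluate $\beta_d:=\beta(h_0)$ for the Gaussian taper. By
\eqref{erep}, \eqref{einv} and Minkowski's inequality,
\begin{align}\label{eL4}
\|\xi(f)\|_{L^4(\BP)}\le\|A_{h,f}\|_1\,\|\xi(h)\|_{L^4(\BP)},\quad f\in\sS,
\end{align}
for every smooth taper $h$. Hence $\xi$ is continuous from $\sS$ to
$L^4(\BP)$ as soon as $\BE|\xi(h)|^4<\infty$. For
$\varphi\in\sS(\R^{2d})$ let
$\mathcal F\varphi(w):=\int\te([w,z])\varphi(z)\,\D z$. On radial functions
$\mathcal F$ is the ordinary Fourier transform.

\begin{proposition}\label{pdual}
Let $\xi$ be a speckle of mass one with $\BE|\xi(h_0)|^4<\infty$. There is
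a positive tempered measure $\mu$ on $\R^{2d}$ such that
\begin{align*}
\BE|\xi(h_0)|^4=\int G\,\D\mu,\qquad\mu(\{0\})\ge1,\qquad
\int\varphi\,\D\mu=\int\mathcal F\varphi\,\D\mu
\end{align*}
for all $\varphi\in\sS(\R^{2d})$.
\end{proposition}

\begin{proof}
By \eqref{eL4} and the Schwartz kernel theorem, there is a continuous
linear map $X\colon\sS(\R^{2d})\to L^2(\BP)$ with
$X(A_{f_1,f_2})=\xi(f_1)\overline{\xi(f_2)}$. By \eqref{eamb} and
\eqref{einv}, the non-negative Hermitian form
$\BE X(\varphi_1)\overline{X(\varphi_2)}$ does not change when both
arguments are multiplied by the same character. After a Fourier transform
it is translation invariant. The Bochner--Schwartz theorem for such forms
\cite[Chapter II, \S3]{GV64} gives a positive tempered measure $\mu$ with
\begin{align*}
\BE X(\varphi_1)\overline{X(\varphi_2)}=\int\varphi_1\bar\varphi_2\,\D\mu.
\end{align*}
The choice $\varphi_1=\varphi_2=A_{h_0,h_0}$ gives the first assertion. By
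\eqref{emass} and continuity, $\BE X(\varphi)=\varphi(0)$. Hence
$|\varphi(0)|^2\le\int|\varphi|^2\D\mu$ for all $\varphi$, which gives the
second.

For the third, put $h_z:=\rho(z)h_0$ and group the four factors of
$|\xi(h_0)|^2|\xi(h_z)|^2$ in two ways:
\begin{align*}
\BE|X(A_{h_0,h_z})|^2=\BE X(A_{h_z,h_z})\overline{X(A_{h_0,h_0})}.
\end{align*}
By \eqref{eamb}, this means that
\begin{align*}
\int G(w-z)\,\mu(\D w)=\int\te([w,z])G(w)\,\mu(\D w).
\end{align*}
This is the assertion for $\varphi=G(\cdot-z)$. The translates of $G$ span
a dense subspace of $\sS(\R^{2d})$, because $\hat G$ has no zeros.
\end{proof}

\begin{theorem}\label{tgauss}
For the Gaussian taper, $d/(d+6)<\beta_d-1\le1$ for all $d$. Furthermore,
\begin{gather*}
1.1593<\beta_1<1.1596,\qquad1.267<\beta_2<1.286,\qquad1.351<\beta_3<1.417,\\
\beta_4=\frac{3\,\Gamma(1/4)^8}{(2\pi)^6}=1.45576\ldots,\qquad
\beta_{12}=\frac7{12}\,\beta_4^3=1.79965\ldots
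\end{gather*}
For $d=4$ and $d=12$, equality in \eqref{elower} is attained by an ergodic
hyperuniform process with a hard core.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $f\in\sS$, the variable $|\zeta_1(f)|^2$ is a
$\Z^{2d}$-periodic function of $(U,\Theta)$. Unfolding \eqref{ecomb} shows
that its Fourier coefficients have moduli $|A_{f,f}(z)|$, $z\in\Z^{2d}$. By
Parseval's identity,
\begin{align}\label{etheta}
\BE|\zeta_1(V_gh_0)|^4=\sum_{z\in g^{-1}\Z^{2d}}G(z).
\end{align}
So $\beta_d\le\sum_{z\in\Lambda}G(z)$ for every symplectic lattice
$\Lambda$. Scaled to unit covolume, the five lattices listed in the
introduction are isometric to symplectic lattices; see the appendix by
Conway and Sloane to \cite{BuserSarnak94}. Their theta series
\cite{ConwaySloane,Elkies99} give the sums $1.15959\ldots$,
$1.28576\ldots$ and $1.4162\ldots$ for $d=1,2,3$. For $E_8$ the sum is the
value $E_4(\ti)=3\Gamma(1/4)^8/(2\pi)^6$ of the Eisenstein series. The
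theta series of the Leech lattice is $(7E_4^3+5E_6^2)/12$, and
$E_6(\ti)=0$.

\emph{Lower bounds for $d=4$ and $d=12$.} Let $\Lambda$ be $E_8$ or the
Leech lattice. We use the following result of Cohn, Kumar, Miller,
Radchenko and Viazovska \cite{CKMRV22}, by which they prove universal
optimality: the linear programming bound is sharp for every Gaussian
potential. For the potential $G$, this means that there is a real radial
$\varphi\in\sS(\R^{2d})$ with
\begin{align}\label{emagic}
\varphi\le G,\qquad\hat\varphi\ge0,\qquad
\hat\varphi(0)-\varphi(0)=\sum_{z\in\Lambda\setminus\{0\}}G(z).
\end{align}
Let $\mu$ be as in Proposition \ref{pdual}. Since
$G-\varphi+\hat\varphi\ge0$,
\begin{align*}
\int G\,\D\mu=\int(G-\varphi+\hat\varphi)\,\D\mu
\ge1-\varphi(0)+\hat\varphi(0)=\sum_{z\in\Lambda}G(z).
\end{align*}
This matches the upper bound. Attainment follows from \eqref{etheta} and
Theorem \ref{treal} with $a\equiv1$.

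\emph{Lower bounds for general $d$.} Let $\ell_j$ be the Laguerre
polynomials that are orthogonal for the gamma law with shape $d$ and scale
one. On $\R^{2d}$, the function $\ell_j(2\pi\|w\|^2)G(w)$ is an
eigenfunction of the Fourier transform with eigenvalue $(-1)^j$. For odd
$j$ its $\mu$-integral therefore vanishes. Suppose that a polynomial $p$ is
non-negative on $[0,\infty)$ and equals a constant $\bar p>0$ plus a
combination of the $\ell_j$ with odd $j$. Then $\bar p$ is the mean of $p$
under the gamma law, and
\begin{align*}
\bar p\int G\,\D\mu=\int p(2\pi\|w\|^2)G(w)\,\mu(\D w)\ge p(0).
\end{align*}
Hence $\beta_d\ge p(0)/\bar p$.

For $b\ge d+5$ take $p(u):=(u-d-b)^2(u+2b-6-d)$. The coefficient of $u^2$
is $-3(d+2)$, as it is for the monic multiple of $\ell_3$. Thus $p$ has the
required form. The gamma law has mean $d$, variance $d$ and third central
moment $2d$, so
\begin{align*}
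\beta_d\ge\frac{(b+d)^2(2b-6-d)}{2b^2(b-3)-4d}.
\end{align*}
Taking $b=d+6$ and dropping the term $4d$ gives
$\beta_d>2(d+3)/(d+6)$. Taking $b=d+11/2$ gives the stated bounds for $d=2$
and $d=3$.

For $d=1$ take
\begin{align*}
p(u):=(u^2-30u+165)^2\,(67u^3+737u^2+6853u+26795).
\end{align*}
If we write $p(u)=\sum_{n=0}^7b_nu^n/n!$, then $b_0,\ldots,b_7$ are
\begin{gather*}
729493875,\quad-78697575,\quad-29644050,\quad8095590,\\
-3388200,\quad5405160,\quad-2363760,\quad337680.
\end{gather*}
The coefficient of the orthonormal polynomial $\ell_j$ in $p$ is
$(-1)^j\sum_n\binom njb_n$. It vanishes for $j=2,4,6$, and it equals
$629238720$ for $j=0$. Therefore
$\beta_1\ge729493875/629238720>1.1593$.
\end{proof}

\begin{remark}\label{rabrikosov}\rm
Let $d=1$ and let $\omega$ be a tempered distribution. Then
$\psi(z):=\omega(\rho(z)h_0)$ is $\exp(-\pi\|z\|^2/2)$ times an entire
function of $x+\ti q$, that is, a wave function in the lowest Landau level.
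By Proposition \ref{pdense}, $\beta_1$ is the infimum of the spatial mean
of $|\psi|^4$ over such functions with doubly periodic modulus and unit
mean square, with cells of any size. This is Abrikosov's constant from the
theory of superconductivity \cite{Abrikosov57,ABN06}, for which the
hexagonal vortex lattice gives the familiar value $1.1596$ \cite{KRA64}. A
function satisfying \eqref{emagic} for the hexagonal lattice, as predicted
in \cite{CohnKumar07}, yields equality for $d=1$ by the proof above. We
have not used the existence of such a function.
\end{remark}

\begin{example}\rm
Small errors need not be confined to sparse sequences of system sizes. In
the construction of Subsection \ref{app1}, take $d=1$, $a\equiv1$ and
$Q=(1+\sqrt5)/2$. Since $Q$ is badly approximable, the lattices
$(n_Qd_L)^{-1}\Z^2$, $L\ge1$, stay in a compact set. The last step of that
construction and \eqref{etheta} then give
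\begin{align*}
R_L(h_0,B)=\sum_{(j,n)\in\Z^2\setminus\{0\}}
\exp\big(-\pi j^2/L^2-\pi L^2(n-Qj)^2\big)+o(1).
\end{align*}
Numerically, this sum is about $0.18$ for all large $L$.
\end{example}

\section{Final remarks}

The proof of Theorem \ref{tlimit} uses only linearity, stationarity and
\eqref{espec}. Theorem \ref{tnever} and all our lower bounds therefore hold
for stationary random measures and random fields as well. Applied to
$\sum_jX_j\delta_{j+U}$, they show that the classical periodogram of a
stationary time series $(X_j)$ with finite variance is inconsistent at
almost every frequency at which the spectral density is positive. No mixing
condition is needed.

Several questions are not settled here. Corollary \ref{cclass} describes a
closure, and we do not know whether every speckle is itself a limit speckle
for a fixed diffuse set. Our bounds for $\beta_2$ and $\beta_3$ leave gaps,
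and it is not clear that lattices are optimal in these dimensions. We do
not expect the constant in Proposition \ref{pbox} to be sharp. Finally, our
results concern typical wave vectors in a fixed set. They make no statement
about wave vectors at distance of order $1/L$ from the origin.

\section{Appendices}

\subsection{Proof of Theorem \ref{treal} (construction of examples)}
\label{app1}

Let $a$ be a uniform shift of a sequence $a^0$ with period $N$.

\emph{Step 1: an arithmetic symmetry.} Let $\Gamma$ be the group of integer
matrices in $\Sp$ that are congruent to the identity modulo $2N^2$. It has
finite index in the group of all integer matrices in $\Sp$, so it is a
lattice in $\Sp$. We claim that
\begin{align}\label{egamma}
\zeta_a(V_\tau f)\overset{d}{=}\zeta_a(f),\quad\tau\in\Gamma,\ f\in\sS.
\end{align}
Let $\mathcal V$ be the space of distributions $\sum_j\omega_j\delta_j$
with $N$-periodic coefficients. These are exactly the tempered
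distributions that are fixed by translations in $N\Z^d$ and by modulations
in $\Z^d$. Translations in $\Z^d$ and modulations in $N^{-1}\Z^d$ act
irreducibly on the finite-dimensional space $\mathcal V$.

Let $z\in\Z^d\times N^{-1}\Z^d$. Then $z':=\tau z-z\in2N\Z^{2d}$, so that
$\rho(\tau z)=\rho(z')\rho(z)$ and $\omega\circ\rho(z')=\omega$ for
$\omega\in\mathcal V$. Consequently
\begin{align*}
\omega\circ V_\tau\rho(z)=\omega\circ\rho(\tau z)V_\tau
=\omega\circ\rho(z)V_\tau.
\end{align*}
Thus $\omega\mapsto\omega\circ V_\tau$ preserves $\mathcal V$ and commutes
with the irreducible action. By Schur's lemma it is multiplication by a
constant $c_\tau$.

Take $\omega=\sum_ja^0_j\delta_j$. The function $|\omega(\rho(z)f)|$ is
periodic modulo $N\Z^{2d}$, and at a uniform point $Z$ of the corresponding
torus it has the law of $|\zeta_a(f)|$. We have
$\omega(\rho(Z)V_\tau f)=c_\tau\,\omega(\rho(\tau^{-1}Z)f)$, and
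$\tau^{-1}Z$ is again uniform. Comparing second moments gives $|c_\tau|=1$.
Both sides of \eqref{egamma} have rotation invariant laws, so the claim
follows.

\emph{Step 2: a dense orbit.} By Moore's ergodicity theorem \cite{Moore66},
the non-compact subgroup $\{d_L\}$ acts ergodically on
$\Gamma\backslash\Sp$. So for almost every $g'\in\Sp$, every point of
$\Gamma\backslash\Sp$ is a limit point of $\Gamma g'd_L$ as $L\to\infty$.
Almost every $g'$ can be written uniquely as $n_Qp$ with $p$ block upper
triangular, and Haar measure is equivalent to a product measure in these
coordinates. Now $g'd_L=n_Qd_L(d_L^{-1}pd_L)$, and the last factor
converges in $\Sp$. Hence, for almost every $Q$, every point is a limit
point of $\Gamma n_Qd_L$. We fix such a $Q$, with the further property that
$Qn\notin\Q^d$ for all $n\in\Z^d\setminus\{0\}$.

\emph{Step 3: a stationary field.} Write $a_j=a^0_{j+J}$ with $J$ uniform
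on $(\Z/N\Z)^d$, and put
\begin{align*}
c_j:=a_j\,\te\big(\tfrac12\langle j,Qj\rangle+\langle\Theta,j\rangle+\Phi\big),
\quad j\in\Z^d.
\end{align*}
This field is bounded and centered, with $\BE c_ic_j=0$ and
$\BE c_i\bar c_j=\I\{i=j\}$. Regard $\Theta$ and $\Phi$ modulo one. The
shift by $i\in\Z^d$ corresponds to the measure-preserving map
\begin{align*}
(J,\Theta,\Phi)\mapsto
\big(J+i,\ \Theta+Qi,\ \Phi+\langle\Theta,i\rangle+\tfrac12\langle i,Qi\rangle\big).
\end{align*}
This map sends the character
$\te(\langle l,J\rangle/N+\langle n,\Theta\rangle+m\Phi)$ to a unimodular
multiple of the character with $n+mi$ in place of $n$. So an invariant
square-integrable function has no Fourier coefficients with $m\ne0$. For
$m=0$ the multiplier is $\te(\langle l/N+Qn,i\rangle)$, which equals one
for all $i$ only for the trivial character. Thus $(c_j)$ is stationary and
ergodic.

Given $U$, any phase that is affine in $j$ can be absorbed into $\Theta$
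and $\Phi$. Therefore, for every $k\in\R^d$ and $F\in\sS$,
\begin{align}\label{echirp}
\sum_jc_j\,\te(-\langle k,j+U\rangle)F(j+U)\overset{d}{=}\zeta_a(C_QF).
\end{align}

\emph{Step 4: the point process.} Let $\Omega:=[-\frac13,\frac13]^d$, and
let $B$ be a closed ball in $(0,\frac14)^d$. For $b\in\ell^1(\Z^d)$ write
$\tilde b(k):=\sum_jb_j\te(\langle k,j\rangle)$. Using smooth periodic
functions, choose a real $K\in\ell^1$ with $\tilde K(k)=2\pi\ti k_1$ on
$\Omega$, and a complex $b\in\ell^1$ with $\tilde b=1$ near $-B$ and
$\tilde b=0$ near $B$. Put $v:=2\varepsilon\Re(b*c)$. This real field has
the bounded spectral density
$\varepsilon^2(|\tilde b(k)|^2+|\tilde b(-k)|^2)$, which equals
$\varepsilon^2$ on $B$.

For real $u\in\ell^\infty(\Z^d)$ consider the equation
\begin{align}\label{efix}
u+\sum_{m\ge2}\frac1{m!}K^{*(m-1)}*u^m=v,
\end{align}
where $u^m$ is the pointwise power. On the ball $\|u\|_\infty\le r$, the
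sum has Lipschitz constant at most $\exp(r\|K\|_1)-1$. Choose $r\le1/4$ so
that this is at most $1/2$, and then $\varepsilon>0$ so that
$\|v\|_\infty\le r/2$. By the contraction principle, \eqref{efix} has a
unique solution in the ball. It is a measurable function of $v$ that
commutes with shifts. With $e_1$ the first unit vector, let
\begin{align*}
\eta:=\{j+U+u_je_1:j\in\Z^d\}.
\end{align*}
This process is a factor of the suspension of the ergodic system in Step 3,
so it is stationary and ergodic. It has unit intensity, and its points are
at least $1/2$ apart.

Let $F\in\sS$ have its Fourier transform supported in $\Omega$. Then $F$ is
the sum of its Taylor series, $\sum_jF(j+U)=\hat F(0)$, and
$\partial_1F=\sum_iK_iF(\cdot+i)$. The last identity also holds for the
derivatives of $F$. Expanding $F(j+U+u_je_1)$ in powers of $u_j$ and using
\eqref{efix}, we obtain the exact formula
\begin{align}\label{elinear}
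\eta(F)=\hat F(0)+\sum_jv_j\,\partial_1F(j+U).
\end{align}
Hence, in the interior of $\Omega$, the measure $\sigma-\delta_0$ has a
density, namely $4\pi^2k_1^2$ times the spectral density of $v$. In
particular $S(k)=O(\|k\|^2)$ at the origin, so $\eta$ is hyperuniform
\cite[Proposition 3.3]{BH24}. On $B$ we have
$S(k)=(2\pi\varepsilon k_1)^2>0$.

\emph{Step 5: the limit.} Let $f\in\sS$ and $k\in B$. Define $f_L$ by
$\hat f_L=\hat f\,\chi(\cdot/L)$, where $\chi$ is smooth, equals one near
the origin, and has sufficiently small support. Every Schwartz seminorm of
$f-f_L$ decays faster than any power of $L$. Because of the hard core,
$T_L(f,k)-T_L(f_L,k)\to0$ uniformly in $k$ and in the realization.

The function $F=\te(-\langle k,\cdot\rangle)D_Lf_L$ has its Fourier
transform supported near $-B$. So in \eqref{elinear} we have $\hat F(0)=0$,
and we may replace $v$ by $\varepsilon c$. This gives
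\begin{align*}
\frac{T_L(f_L,k)}{\sqrt{S(k)}}
=-\ti\sum_jc_j\,\te(-\langle k,j+U\rangle)D_Lf_{L,k}(j+U),\qquad
f_{L,k}:=f_L-\frac{\partial_1f_L}{2\pi\ti k_1L}.
\end{align*}
By \eqref{echirp}, this variable has the law of $\zeta_a(C_QD_Lf_{L,k})$.
Note that $f_{L,k}\to f$ in $\sS$, uniformly in $k\in B$.

Now fix $g\in\Sp$. By Step 2 there is a sequence $L\to\infty$ along which
$n_Qd_L=\tau_Lg_L$ with $\tau_L\in\Gamma$ and $g_L\to g$. By
\eqref{egamma}, the above law is that of $\zeta_a(V_{g_L}f_{L,k})$. With
suitable phases, $V_{g_L}f_{L,k}\to V_gf$ in $\sS$, uniformly in $k\in B$.
Since
\begin{align*}
|\zeta_a(F)|\le\|a^0\|_\infty\sup_x\sum_j|F(j+x)|,\quad F\in\sS,
\end{align*}
the variables $\xi_L(f)$ are uniformly bounded along this sequence and
converge in distribution to $\zeta_a(V_gf)$. This proves the assertion
about $R_L(h,B)$. By \eqref{etight}, convergence in distribution extends
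from $\sS$ to $\cT$. \qed

\subsection{Proof of Proposition \ref{pdense} (periodic approximation)}
\label{app2}

If $\xi$ has mass less than one, replace it with probability $\delta$ by
the multiple of Gaussian white noise that makes the total mass one. These
speckles tend to $\xi$ as $\delta\to0$. So we may assume that $\xi$ has
mass one. It suffices to consider test functions $f\in\sS$.

We first approximate $\xi$ by speckles of the form $\zeta_a\circ D_M$ with
stationary $a$. Let $\hat\psi$ be smooth, with values in $[0,1]$ and
compact support in $(-\frac12,\frac12)^d$. Put
\begin{align*}
a_j:=\xi\big(D_M^{-1}(\psi(\cdot-j))\big),\quad j\in\Z^d.
\end{align*}
By \eqref{einv} this field is stationary, and $\BE|a_0|^2=\|\psi\|_2^2\le1$.
Poisson summation gives
\begin{align*}
\sum_j\te(\langle\Theta,j\rangle)D_Mf(j+U)\,\psi(y-j)
=\te(\langle\Theta,y\rangle)D_Mf_M(y+U),
\end{align*}
where
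\begin{align*}
\hat f_M(s):=\hat\psi(\Theta+s/M)\sum_{n\in\Z^d}\te(\langle U,n\rangle)\hat f(s+Mn).
\end{align*}
Conditioning on $(U,\Theta)$ and using \eqref{einv}, we conclude that
$\zeta_a(D_Mf)\overset{d}{=}\xi(f_M)$.

There is a $\delta'>0$ such that $\|s\|_\infty\le(1-\delta')M$ whenever
$\hat\psi(\Theta+s/M)\ne0$. The terms with $n\ne0$ are therefore negligible
in every Schwartz seminorm. So $f_M\to\hat\psi(\Theta)f$ in $\sS$ as
$M\to\infty$, uniformly in $(U,\Theta)$. It follows that
$\xi(f_M)\to\hat\psi(\Theta)\xi(f)$ in $L^2(\BP)$. If
$\BE|\xi(h)|^4<\infty$, then \eqref{eL4} gives convergence in $L^4(\BP)$,
and also $\BE|a_0|^4<\infty$. Letting $\hat\psi$ increase to one on the
open cube, we recover $\xi$, with convergence of the masses and, where
applicable, of the fourth moments.

It remains to replace a stationary field $a$ by periodic ones, for fixed
$M$. The weights in \eqref{ecomb} are dominated by a summable sequence. By
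Minkowski's inequality we may thus replace $a_j$ by $a_j\I\{|a_j|\le r\}$
with large $r$. For uniformly bounded fields, convergence of the
finite-dimensional distributions implies convergence of $\zeta_a(D_Mf)$ in
distribution and in all moments.

Finally, every bounded stationary field is such a limit of uniformly
shifted periodic sequences. To see this, fill a cube of side $nl$ with
$n^d$ independent copies of the restriction of $a$ to a cube of side $l$,
and extend periodically. By the law of large numbers, for almost every
realization the mean of a bounded local function over all shifts differs
from its expectation under $a$ by $O(1/l)+o(1)$ as $n\to\infty$. Apply this
to a countable convergence-determining family of functions and let
$l\to\infty$. A diagonal choice, followed by a rescaling to mass one by
factors that tend to one, completes the proof. \qed

\begin{thebibliography}{99}\small

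\bibitem{Abrikosov57}
Abrikosov, A.A. (1957). On the magnetic properties of superconductors of
the second group. \emph{Soviet Phys. JETP} {\bf 5}, 1174--1182.

\bibitem{ABN06}
Aftalion, A., Blanc, X. and Nier, F. (2006). Lowest Landau level functional
and Bargmann spaces for Bose--Einstein condensates. \emph{J. Funct. Anal.}
{\bf 241}, 661--702.

\bibitem{Battle88}
Battle, G. (1988). Heisenberg proof of the Balian--Low theorem.
\emph{Lett. Math. Phys.} {\bf 15}, 175--177.

\bibitem{Bj26a}
Bj\"orklund, M. (2026). Completely positive entropy and Fourier central
limit theorems for stationary random measures. arXiv:2608.22342.

\bibitem{Bj26b}
Bj\"orklund, M. (2026). Randomized spectral inference for hyperuniformity.
arXiv:2609.27961.

\bibitem{BH24}
Bj\"orklund, M. and Hartnick, T. (2024). Hyperuniformity and
non-hyperuniformity of quasicrystals. \emph{Math. Ann.} {\bf 389}, 365--426.

\bibitem{Brillinger72}
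Brillinger, D.R. (1972). The spectral analysis of stationary interval
functions. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}
{\bf 1}, 483--513.

\bibitem{Burchards25}
Burchards, A.G. (2025). Continuous-variable quantum MacWilliams identities.
Preprint.

\bibitem{BuserSarnak94}
Buser, P. and Sarnak, P. (1994). On the period matrix of a Riemann surface
of large genus (with an appendix by J.H. Conway and N.J.A. Sloane).
\emph{Invent. Math.} {\bf 117}, 27--56.

\bibitem{CohenConze13}
Cohen, G. and Conze, J.-P. (2013). The CLT for rotated ergodic sums and
related processes. \emph{Discrete Contin. Dyn. Syst.} {\bf 33}, 3981--4002.

\bibitem{CohnCourcy18}
Cohn, H. and de Courcy-Ireland, M. (2018). The Gaussian core model in high
dimensions. \emph{Duke Math. J.} {\bf 167}, 2417--2455.

\bibitem{CohnElkies03}
Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I.
\emph{Ann. of Math.} {\bf 157}, 689--714.

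\bibitem{CohnKumar07}
Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points
on spheres. \emph{J. Amer. Math. Soc.} {\bf 20}, 99--148.

\bibitem{CKMRV22}
Cohn, H., Kumar, A., Miller, S.D., Radchenko, D. and Viazovska, M. (2022).
Universal optimality of the $E_8$ and Leech lattices and interpolation
formulas. \emph{Ann. of Math.} {\bf 196}, 983--1082.

\bibitem{ConwaySloane}
Conway, J.H. and Sloane, N.J.A. (1999). \emph{Sphere Packings, Lattices and
Groups}, 3rd ed. Springer.

\bibitem{DVJ}
Daley, D.J. and Vere-Jones, D. (2003). \emph{An Introduction to the Theory
of Point Processes, Vol. I}, 2nd ed. Springer.

\bibitem{Elkies99}
Elkies, N.D. (1999). The Klein quartic in number theory. In \emph{The
Eightfold Way}, 51--101. Cambridge University Press.

\bibitem{Folland89}
Folland, G.B. (1989). \emph{Harmonic Analysis in Phase Space}. Princeton
University Press.

\bibitem{GV64}
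Gel'fand, I.M. and Vilenkin, N.Ya. (1964). \emph{Generalized Functions,
Vol. 4}. Academic Press.

\bibitem{Haldane11}
Haldane, F.D.M. (2011). Self-duality and long-wavelength behavior of the
Landau-level guiding-center structure function, and the shear modulus of
fractional quantum Hall fluids. arXiv:1112.0990.

\bibitem{HGBL23}
Hawat, D., Gautier, G., Bardenet, R. and Lachi\`eze-Rey, R. (2023). On
estimating the structure factor of a point process, with applications to
hyperuniformity. \emph{Stat. Comput.} {\bf 33}, article 61.

\bibitem{Kahane80}
Kahane, J.-P. (1980). Sur les polyn\^omes \`a coefficients unimodulaires.
\emph{Bull. London Math. Soc.} {\bf 12}, 321--342.

\bibitem{KLH}
Klatt, M.A., Last, G. and Henze, N. (2022, revised 2026). A genuine test
for hyperuniformity. arXiv:2210.12790.

\bibitem{KRA64}
Kleiner, W.H., Roth, L.M. and Autler, S.H. (1964). Bulk solution of
Ginzburg--Landau equations for type II superconductors: upper critical
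field region. \emph{Phys. Rev.} {\bf 133}, A1226--A1227.

\bibitem{Marklof99}
Marklof, J. (1999). Limit theorems for theta sums. \emph{Duke Math. J.}
{\bf 97}, 127--153.

\bibitem{McMullen80}
McMullen, P. (1980). Convex bodies which tile space by translation.
\emph{Mathematika} {\bf 27}, 113--121.

\bibitem{Moore66}
Moore, C.C. (1966). Ergodicity of flows on homogeneous spaces.
\emph{Amer. J. Math.} {\bf 88}, 154--178.

\bibitem{PeligradWu10}
Peligrad, M. and Wu, W.B. (2010). Central limit theorem for Fourier
transforms of stationary processes. \emph{Ann. Probab.} {\bf 38},
2009--2022.

\bibitem{PriceHofstetter65}
Price, R. and Hofstetter, E.M. (1965). Bounds on the volume and height
distributions of the ambiguity function. \emph{IEEE Trans. Inform. Theory}
{\bf 11}, 207--214.

\bibitem{Torquato18}
Torquato, S. (2018). Hyperuniform states of matter. \emph{Phys. Rep.}
{\bf 745}, 1--95.

\bibitem{YangGuan}
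Yang, J. and Guan, Y. (2024). Fourier analysis of spatial point processes.
arXiv:2401.06403.

\end{thebibliography}
\end{document}
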